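# Optimal Rates for Shaped Bit-Metric Decoding with Random Interleaving

Claude

*Autonomous unpublished manuscript*

**Abstract.** A converse for shaped bit-metric decoding (BMD) is proved. Each bit-level is permuted by its own random interleaver. The shaping encoder may use the interleavers, while the binary code, the demapper, and the decoder are chosen without them. The code is arbitrary, and the decoder must recover the code word. The decoder is either monotone in its real-valued soft inputs, as additive bit-metric decoders are, or it quantizes them to $\lceil n^{1/3}\rceil$ levels, where $n$ is the block length. For every channel, with or without memory, the largest number of messages is given by an explicit sum over the channel inputs, up to $O(n^{1/3}\log n)$ bits per bit-level and a change of $1/n$ in the error probability. For memoryless channels with time-invariant symbol-wise demappers, the maximum of $H(\boldsymbol B)-\sum_iH(B_i|Y)$ is shown to be the capacity, with a strong converse. The dispersion and the reliability function above the cutoff rate are also determined. For channels with finite memory and the same demappers, Markov shaping of finite order attains the capacity.

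## I. Introduction

In bit-interleaved coded modulation (BICM) [2], [3], a demapper turns the channel output into one soft value per code bit, and a binary decoder processes the deinterleaved values. The code can therefore be designed without knowing which bits will share a channel symbol. Probabilistic amplitude shaping [4] keeps this receiver and changes the distribution of the transmitted labels.

Let $\boldsymbol B=(B_1,\dots,B_m)$ be a label with distribution $P$, and let $Y$ be the output of a memoryless channel. Böcherer [1] showed that bit-metric decoding (BMD) achieves the positive part of
$$\mathsf R(P):=H(\boldsymbol B)-\sum_{i=1}^mH(B_i|Y),\tag{1}$$
even when the bit-levels are dependent. He proposed error exponents and codebook mismatch, where the decoder searches more code words than the transmitter uses, as topics for further study.

For independent bit-levels, achievable rates and exponents appear in [5], [6], [7], and a dithered variant of BICM is analyzed in [8]. Achievability results for dependent bit-levels are given in [9], [10]. These works do not say whether a better code or shaping encoder could exceed (1). The parallel-channel model of [3] does not answer this either, because it leaves no room for dependent levels. General work on mismatched decoding gives upper bounds [11] and multi-letter formulas [12], and the LM rate [13] can be exceeded even for binary inputs [14]. We know of no earlier converse that matches (1).

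Our main contribution is such a converse. It rests on three assumptions:

1. The code, the demapper, and the decoder are fixed before a uniformly random interleaver is drawn for each bit-level. The shaping encoder may depend on the interleavers.
2. The decoder is monotone or quantizes its input, as defined in Sec. II.
3. The decoder has to recover the code word.

Under these assumptions, we give nearly matching non-asymptotic bounds for *every* channel and demapper. For symbol-wise demappers, the bounds yield the capacity of channels with finite memory. They also yield the dispersion and the high-rate reliability function of memoryless channels, including the additive white Gaussian noise (AWGN) channel with unquantized soft values. None of the three assumptions can be dropped. In particular, we do not determine the mismatch capacity for codes designed together with the interleaver.

The main difficulty is that real soft values can reveal which bits shared a symbol. We show that a monotone decoder gains almost nothing from this. If it recovers a word for some fraction of the interleavers, then it does at least as well for every word that agrees better with the soft values. Counting these words is a lattice path problem.

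Sec. II states the results. Sec. III relates them to the LM rate and to codebook mismatch, Sec. IV treats the AWGN channel, and Sec. V concludes. The proofs are in the appendices. Logarithms are to base 2, and $h$ is the binary entropy function.

## II. Main Results

A *word* $b$ is a binary $m\times n$ array. Its $t$th column $\boldsymbol b_t$ is the label sent at time $t$, and its $i$th row is the $i$th bit-level. Let $\mathcal A$ be a nonempty set of allowed words. When $b\in\mathcal A$ is sent, the channel and the demapper produce a real $m\times n$ array $L$ of soft values. The conditional distribution of $L$ given $b$ is arbitrary.

An *interleaver* $\pi$ consists of $m$ permutations, one acting on each row. Let $\Pi$ be uniformly distributed on the $(n!)^m$ interleavers. A *system* with $M$ messages has two parts.

- The *decoder* $g$ maps real arrays to words, or declares a failure. It does not depend on $\pi$. The words in its range form the code $\mathcal C$.
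- The *encoder* is, for each $\pi$, an injective map from a subset of $\{1,\dots,M\}$ to $\mathcal A$.

If $b$ is sent, the code word is $\pi b$ and the decoder observes $\pi L$. Let $P_e(\pi)$ be the probability that a uniformly distributed message is not encoded or that $g(\pi L)\ne\pi b$. Put $P_e=\mathbb E[P_e(\Pi)]$.

Define
$$J=\lceil n^{1/3}\rceil,\qquad \delta=30\,mJ\log(n+1).$$
A *quantizer* is a partition of $\mathbb R$ into at most $J$ intervals, numbered in increasing order. A decoder is *admissible* if it has one of the following properties.

- **Monotone.** Suppose that $g(z)=c$, and that $c_{ij}=1$, $c_{ik}=0$ and $z_{ij}\le z_{ik}$. Then $g$ still outputs $c$ after $z_{ij}$ and $z_{ik}$ are exchanged.
- **Quantizing.** Each row of $z$ is quantized, and $g(z)$ is a function of the resulting interval numbers. The quantizers may depend on $z$ in any way.

The *additive* decoder $\arg\max_{c\in\mathcal C}\sum_{i,j}c_{ij}z_{ij}$, with ties broken in a fixed order, is monotone for every code. Indeed, the exchange raises the score of $c$ at least as much as any other score. Every decoder with inputs of fixed finite precision, such as an iterative decoder, is quantizing for large $n$.

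For $x\in\{0,1\}^n$ and $\ell\in\mathbb R^n$, define the *uncertainty*
$$u(x,\ell)=\min_{\text{quantizers}}\ \sum_{j:\,n_j>0} n_j\,h(k_j/n_j).\tag{2}$$
Here $n_j$ counts the times $t$ with $\ell_t$ in the $j$th interval, and $k_j$ counts those among them with $x_t=1$. For arrays, $u(b,\ell)$ is the sum of (2) over the rows. For $0<\epsilon<1$, let
$$u_\epsilon(b)=\max\{\tau:\Pr[u(b,L)\ge\tau\mid b]\ge\epsilon\},\qquad Z_\epsilon=\sum_{b\in\mathcal A}2^{-u_\epsilon(b)}.$$
The maximum exists because $u$ takes finitely many values.

**Theorem 1.** *Consider any channel and demapper, any $n$ and $M$, and any $0<\epsilon<1$.*

*1) Every system with an admissible decoder satisfies*
$$P_e\ge\epsilon\Bigl(1-2^{\delta}\frac{Z_\epsilon}{M}\Bigr).\tag{3}$$

*2) There is a system with an admissible decoder, which minimizes a sum of metrics of the individual bit-levels, such that*
$$P_e\le\epsilon+2^{\delta}\frac{M}{Z_\epsilon}+e^{-n^2}.\tag{4}$$

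*Proof:* See Appendix B. ∎

For $1/n<\epsilon<1-1/n$, the largest $M$ that allows $P_e\le\epsilon$ therefore lies between
$$\Bigl\lfloor \frac{Z_{\epsilon-1/n}}{2n\,2^\delta}\Bigr\rfloor\quad\text{and}\quad n\,2^\delta Z_{\epsilon+1/n}.$$

### A. Capacity

Let the labels lie in a set $\mathcal X\subseteq\{0,1\}^m$ with a real cost function $f$. Fix $\Gamma>\min f$, and let $\mathcal A$ consist of the words with $\sum_tf(\boldsymbol b_t)\le n\Gamma$.

A channel with an arbitrary output alphabet has *finite memory* if the following holds for fixed $\nu$, $\kappa$, and $W$. Given the input, $Y_t$ has distribution $W(\cdot|\boldsymbol b_{t-\nu},\dots,\boldsymbol b_{t+\nu})$, with indices modulo $n$. Moreover, the times can be split into $\kappa$ sets, within each of which the outputs are independent. This covers linear and nonlinear intersymbol interference, also after a finite equalizer. The channel is *memoryless* if $\nu=0$ and $\kappa=1$.

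From now on, demappers are *symbol-wise*, meaning $L_{it}=\lambda_i(Y_t)$. The functions $\lambda_i$ may depend on $n$, but not on $t$ or $\pi$. Let $M^*(n,\epsilon)$ be the largest $M$ with $P_e\le\epsilon$, over all such demappers and all systems with admissible decoders.

A distribution $P$ of $(\boldsymbol B_{-\nu},\dots,\boldsymbol B_\nu)$ is *feasible* if its first $2\nu$ and last $2\nu$ labels have the same distribution and $\mathbb E f(\boldsymbol B_0)\le\Gamma$. Extend (1) by
$$\mathsf R(P)=H(\boldsymbol B_\nu|\boldsymbol B_{-\nu},\dots,\boldsymbol B_{\nu-1})-\sum_{i=1}^mH(B_{0,i}|Y_0),\qquad \mathsf C=\max_{P\text{ feasible}}\mathsf R(P).\tag{5}$$

**Theorem 2.** *For every channel with finite memory and every $0<\epsilon<1$,*
$$\lim_{n\to\infty}\frac1n\log M^*(n,\epsilon)=\mathsf C.$$
*Additive decoders attain this limit. For memoryless channels, $\mathsf C$ is the maximum of (1) under the cost constraint.*

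*Proof:* See Appendix C. ∎

### B. Dispersion and Error Exponent

For a memoryless channel with input distribution $P$, let
$$\xi(\boldsymbol a,y)=-\sum_i\log P_{B_i|Y}(a_i|y),\qquad \mathsf V(P)=\mathbb E\bigl[\operatorname{Var}(\xi(\boldsymbol B,Y)\mid\boldsymbol B)\bigr].$$
Let $\mathsf V$ be the minimum of $\mathsf V(P)$ over the maximizers in (5), and let $Q$ be the Gaussian tail function.

**Theorem 3.** *For every memoryless channel and every $0<\epsilon<1/2$,*
$$\log M^*(n,\epsilon)=n\mathsf C-\sqrt{n\mathsf V}\,Q^{-1}(\epsilon)+o(\sqrt n).$$
*Additive decoders attain this expansion.*

*Proof:* See Appendix D. ∎

For $\rho\ge0$, define
$$E_0(\rho)=\sup_{P,q}\Bigl\{\rho H(P)-\sum_{\boldsymbol a}P(\boldsymbol a)\log\mathbb E\Bigl[\prod_{i=1}^mq_i(a_i|Y)^{-\rho}\Bigm|\boldsymbol B=\boldsymbol a\Bigr]\Bigr\}.\tag{6}$$
Here $P$ is feasible, and each $q_i(\cdot|y)$ is a distribution on $\{0,1\}$, bounded away from zero uniformly in $y$. Put
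$$E_{\rm r}(R)=\sup_{0\le\rho\le1}[E_0(\rho)-\rho R],\qquad E_{\rm sp}(R)=\sup_{\rho\ge0}[E_0(\rho)-\rho R].$$
Let $P_e^*(n,R)$ be the infimum of $P_e$ for $M=\lceil2^{nR}\rceil$, over symbol-wise demappers and systems with admissible decoders.

**Theorem 4.** *For every memoryless channel and all $0<R'<R$,*
$$E_{\rm r}(R)\le\liminf_{n\to\infty}\frac{-\log P_e^*(n,R)}n\le\limsup_{n\to\infty}\frac{-\log P_e^*(n,R)}n\le E_{\rm sp}(R').$$
*Additive decoders attain the lower bound. For $R$ above the cutoff rate $E_0(1)$, the limit exists and equals $E_{\rm r}(R)$. If $\mathsf V>0$, then $E_0(1)<\mathsf C$.*

*Proof:* See Appendix E. ∎

### C. None of the Three Assumptions Can Be Dropped

Let $\mathcal X=\{00,11\}$, with zero cost. The channel erases the label with probability $1/2$. It also outputs an independent tag that is uniform on $[0,1)$. Then $\sum_iH(B_i|Y)=H(\boldsymbol B)$ for every $P$, so $\mathsf C=0$. Each of the following changes makes all rates below $1/2$ achievable.

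1. *The code may depend on $\pi$.* Send a word of a capacity-achieving erasure code on both levels, and decode additively with soft values $-1,0,1$.
2. *The decoder is unrestricted.* Put a word of the erasure code in the first row of $\pi b$, and add the tag to both soft values. The decoder recovers the first row. It then copies each bit to the position in the second row that carries the same tag.
3. *Only the message is required.* Use the encoder of item 2 and decode only the first row, with soft values $-1,0,1$.

### D. Shaping with Memory Can Be Better

Let $m=1$ and $Y_t=b_t\oplus b_{t-1}$, with zero cost. The Shannon capacity is 1. In (5), a first-order Markov chain is optimal, and for such a chain
$$\mathsf R(P)=H(B_0|B_{-1})-H(B_0|Y_0)=H(Y_0)-H(B_0).$$
Let $p=\Pr[Y_0=1]$. Stationarity gives $H(B_0)\ge h(p/2)$, with equality exactly when one of the pairs $00$ and $11$ never occurs. Hence
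$$\mathsf C=\max_p\,[h(p)-h(p/2)]=\log\frac{1+\sqrt2}{2}\approx0.272,$$
attained at $p=1-1/\sqrt2$. No input that is independent over time attains this value.

## III. LM Rate, Codebook Mismatch, and Related Methods

### A. LM Rate

A code designed for a known interleaver achieves the LM rate, which is at least (1) by [1, Lemma 1]. Any excess over $\mathsf C$ is confined to very few interleavers. Fix $R>\mathsf C$ and $\eta>0$, a symbol-wise demapper, and an admissible decoder. By (9), (11), and Markov's inequality, the fraction of interleavers for which some encoder of rate $R$ attains $P_e(\pi)\le1-\eta$ is at most $2^{-n(R-\mathsf C)+o(n)}$.

The converse also covers one random interleaver across all $mn$ bits, as in [3]. To see this, condition on which code positions are assigned to which level.

### B. Codebook Mismatch

Let $T(P)=\sum_iH(B_i)-H(\boldsymbol B)$. For a fixed code word $c$, the rows of $\Pi^{-1}c$ are independent and uniform on their type classes. Hence
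$$\Pr[\text{the labels of }\Pi^{-1}c\text{ have type }P]\le(n+1)^m2^{-nT(P)}.\tag{7}$$
A system that transmits words of type $P$ therefore needs
$$|\mathcal C|\ge(1-P_e)\,M\,2^{nT(P)}(n+1)^{-m}.$$
With dependent bit-levels, the code must thus be exponentially larger than the set of words in use. The codebook mismatch observed in [1] cannot be avoided in this model.

### C. Origin of the Methods

Our achievability proof is the layered scheme of [1], [9], and the term uncertainty is taken from [9]. Sending only sequences that behave well on the channel is known in fiber optics as sequence selection [15]. Theorem 1 shows that selection by $u_\epsilon$ is essentially optimal under our assumptions.

Averaging a fixed code over permutations is used for achievability in [16]. The threshold form of (3) follows Verdú and Han [17]. The grid and the scale $n^{1/3}$ in Lemma 2 are known from online isotonic regression [18], and the rotation argument is the classical cycle lemma [19]. Theorems 3 and 4 are deduced from Theorem 1 by the standard methods of [20], [21]. Formula (6) is an analogue of Arimoto's form of Gallager's function [22], restricted to backward channels of product form.

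## IV. $2^m$-ASK on the AWGN Channel

Consider amplitude shift keying (ASK) with points $x_{\boldsymbol a}\in\{\pm1,\pm3,\dots,\pm(2^m-1)\}$, labeled by the binary reflected Gray code. The output is $\Delta x_{\boldsymbol B}$ plus standard Gaussian noise. The cost is $(\Delta x_{\boldsymbol a})^2$, with $\Delta>0$ fixed and $\Delta^2<\Gamma$. Theorems 2–4 apply, and we note three consequences.

*The gap to ASK capacity is positive whenever the optimal ASK input uses at least two amplitudes.* The mutual information is strictly concave in $P$, so its maximizer is unique and hence symmetric. Also,
$$\mathsf R(P)=I(\boldsymbol B;Y)-\Bigl[\sum_iH(B_i|Y)-H(\boldsymbol B|Y)\Bigr].$$
So $\mathsf C$ equals the ASK capacity only if the bits are independent given $Y$ at that maximizer. Given $Y=y$ and the other bits, the natural log-odds of the sign bit are $2\Delta|x_{\boldsymbol B}|y$. They depend on the other bits as soon as two amplitudes occur. The gap can be small: [1] reports 0.008 dB for 32-ASK at 3.8 bits per channel use.

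*An encoder that ignores the interleaver cannot exceed the rate of independent bit-levels.* Suppose that the code word depends only on the message. By (7), for each $\beta>0$ the transmitted type satisfies $T(P)\le\beta$ with probability tending to one. Restrict $\mathcal A$ to these types in Appendix C and let $\beta\to0$. The rate is then at most the maximum of $\sum_iI(B_i;Y)$ over feasible product distributions. In the same example, [1] reports a gap of 0.46 dB for this rate.

*If $\mathsf C>0$, then $\mathsf V>0$.* A maximizer in (5) then uses at least two points. For every such point except the largest, $\xi(\boldsymbol a,y)\to\infty$ as $y\to\infty$, so $\xi(\boldsymbol a,Y)$ is not constant. Theorem 4 thus gives the exact error exponent on a nonempty interval below $\mathsf C$.

## V. Conclusions

Under the three assumptions of Sec. I, no binary code and no shaping encoder can improve on the maximized shaped BMD rate of a memoryless channel with symbol-wise demapping. Random codes with additive decoding are also optimal in the second-order term, and in the error exponent above the cutoff rate. The underlying bound holds for arbitrary channels.

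It remains open to find the reliability function at low rates, and to decide whether monotone decoders really incur a term of order $n^{1/3}$.

## Appendix A: Properties of the Uncertainty

We use standard facts on types [21], including $\binom Nk\ge2^{Nh(k/N)}/(N+1)$.

**Lemma 1 (Normalization).** *For every $\ell\in\mathbb R^n$, we have $\sum_{x\in\{0,1\}^n}2^{-u(x,\ell)}\le(n+1)^{2J}$.*

*Proof:* For fixed $\ell$, the numbers $n_j$ determine which positions fall in which interval. With the optimal $(n_j,k_j)_j$ for $x$, the value $2^{-u(x,\ell)}$ is the probability of $x$ under independent bits with mean $k_j/n_j$ in interval $j$. There are at most $(n+1)^{2J}$ such distributions, and each sums to one. ∎

**Lemma 2 (Lattice Paths).** *Let $\ell_1\ge\dots\ge\ell_n$. Suppose that the zeros of $x\in\{0,1\}^n$ precede its ones within each set of equal soft values. Let $\mathcal D(x)$ be the set of binary strings that have the weight of $x$ and whose prefix sums are all at least those of $x$. Then*
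$$\log|\mathcal D(x)|\ge u(x,\ell)-30J\log(n+1).$$

*Proof:* **A grid.** Let $\underline h$ interpolate $h$ linearly between the points $\sin^2(k\cdot90^\circ/J)$, $k=0,\dots,J$. We claim that $0\le h-\underline h\le15/J^2$.

Let $a=\sin^2\alpha$ and $a'=\sin^2\alpha'$ be neighboring grid points with $a<a'$, and let $p=\theta a+(1-\theta)a'$ with $0<\theta<1$. Bounding binary divergence by $\chi^2$ divergence gives
$$h(p)-\underline h(p)=\theta D(a\|p)+(1-\theta)D(a'\|p)\le\frac{(p-a)(a'-p)}{p(1-p)}\log e\le\frac{(a'-a)^2}{a'(1-a)}\log e.$$
We have $a'-a=\sin(\alpha'-\alpha)\sin(\alpha'+\alpha)$ and $\sin(\alpha'+\alpha)\le2\sin\alpha'\cos\alpha$. The last bound is therefore at most $4\sin^2(90^\circ/J)\log e\le15/J^2$.

**A quantizer.** Let $p_1\ge\dots\ge p_n$ be the increments of the least concave majorant of the prefix sums of $x$. They lie in $[0,1]$. If $p_t>p_{t+1}$, the majorant touches the prefix sums at $t$, so
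$$x_t\ge p_t>p_{t+1}\ge x_{t+1}.$$
By the rule for ties, this implies $\ell_t>\ell_{t+1}$.

Group the positions by the grid cell that contains $p_t$. There are at most $J$ groups, and they are the cells of a quantizer for $\ell$. On each group, $x$ and $p$ have the same mean. Since $\underline h$ is linear on each grid cell and $n/J^2\le J$,
$$u(x,\ell)\le\sum_t\underline h(p_t)+15J.$$

**A polygon above the path.** Consider a group with grid cell $[a,a']$. Replace its values $p_t$ by a run of $a'$, followed by at most one intermediate value and a run of $a$, keeping their sum. Doing this in every group gives a sequence $p'$ whose prefix sums are at least those of $p$. It consists of at most $3J$ constant runs. Moreover, $\sum_t\underline h(p'_t)=\sum_t\underline h(p_t)$, so
$$u(x,\ell)\le\sum_th(p'_t)+15J.\tag{8}$$

**Counting.** At the ends of the runs, round the prefix sums of $p'$ up to integers. The total is already an integer. A run of length $N$ and value $p$ then has an integer increment $k\in[0,N]$ with $|k-Np|<1$.

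Every binary string of length $N$ and weight $k$ has a rotation whose $j$th prefix sum is at least $jk/N$ for all $j$. It suffices to start after a position where the prefix sum minus $jk/N$ is smallest. Hence at least $\binom Nk/N$ strings have this property. Concatenating one such string for each run gives an element of $\mathcal D(x)$.

Finally, $|h(k/N)-h(p)|\le h(|k/N-p|)\le N^{-1}\log(eN)$. Thus
$$\log\frac{\binom Nk}{N}\ge Nh(p)-\log(eN)-2\log(N+1)\ge Nh(p)-5\log(n+1).$$
Sum over the runs and use (8). ∎

**Lemma 3 (Decoding a Fixed Pair).** *For every admissible decoder, every word $b$, and every real array $\ell$,*
$$s(b,\ell):=\Pr[g(\Pi\ell)=\Pi b]\le2^{\delta-u(b,\ell)}.$$

*Proof:* For each $\pi$, at most one word $b$ satisfies $g(\pi\ell)=\pi b$. Hence $\sum_bs(b,\ell)\le1$. Since $\Pi$ is uniform, $s(\sigma b,\sigma\ell)=s(b,\ell)$ for every interleaver $\sigma$.

Suppose that $g$ is monotone. Let the transposition $\sigma$ exchange a one of $b$ with a zero in the same row whose soft value is at least as large. By invariance and monotonicity,
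$$s(\sigma b,\ell)=s(b,\sigma\ell)\ge s(b,\ell).$$
Order each row as in Lemma 2. Every element of $\mathcal D(x)$ arises from $x$ by such exchanges: move the first one to its new place, then the second, and so on. Applying this to all rows gives at least $2^{u(b,\ell)-\delta}$ words $b'$ with $s(b',\ell)\ge s(b,\ell)$. Since these probabilities sum to at most one, the claim follows.

Now suppose that $g$ applies a function $g'$ to the quantized array. For fixed $\ell$, there are at most $(n+1)^{mJ}$ possible quantized arrays $\hat\ell$, and
$$s(b,\ell)\le\sum_{\hat\ell}\Pr[g'(\Pi\hat\ell)=\Pi b].$$
Each term is unchanged when the bits of $b$ are permuted within the cells of $\hat\ell$, and its sum over all $b$ is at most one. So each term is at most $1/\prod\binom{n_j}{k_j}\le(n+1)^{mJ}2^{-u(b,\ell)}$, where the product is over all rows and cells. ∎

## Appendix B: Proof of Theorem 1

*Converse:* For each $b\in\mathcal A$, let $\chi_b(\ell)\in[0,1]$ be the multiple of the indicator of $\{u(b,\ell)\ge u_\epsilon(b)\}$ that has $\mathbb E[\chi_b(L)|b]=\epsilon$. A message sent as $b$ has error probability at least
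$$\epsilon-\mathbb E[\chi_b(L)\mathbf 1\{g(\pi L)=\pi b\}\mid b].$$
A message that is not encoded has error probability 1. Since the encoder is injective,
$$P_e(\pi)\ge\epsilon-F(\pi),\qquad F(\pi):=\frac1M\sum_{b\in\mathcal A}\mathbb E[\chi_b(L)\mathbf 1\{g(\pi L)=\pi b\}\mid b].$$
The function $F$ is non-negative and does not depend on the encoder. By Lemma 3,
$$\mathbb E[F(\Pi)]=\frac1M\sum_{b\in\mathcal A}\mathbb E[\chi_b(L)s(b,L)\mid b]\le\frac{\epsilon\,2^\delta Z_\epsilon}M.\tag{9}$$
This proves (3).

All our achievability results use the next lemma.

**Lemma 4 (Random Coding).** *Suppose that $d(\pi b,\pi\ell)=d(b,\ell)$ for all $\pi$, and that $\sum_b2^{-d(b,\ell)}\le K$ for all $\ell$, where the sum is over all words. For every nonempty $\mathcal S\subseteq\mathcal A$ and every $M$, there is a system whose decoder minimizes $d$ over a code and for which*
$$P_e\le e^{-n^2}+\max_{b\in\mathcal S}\mathbb E\Bigl[\min\Bigl\{1,\frac{n^2KM}{|\mathcal S|}2^{d(b,L)}\Bigr\}\Bigm|b\Bigr].$$

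*Proof:* Let $p=n^2M/|\mathcal S|$. If $p\ge1$, the bound is trivial because $K2^d\ge1$. Otherwise, put each word in the code independently with probability $p$, and assign it an independent uniform message.

Given $\pi$ and a message, send the first $b\in\mathcal S$ for which $\pi b$ is a code word with that message. This encoder is injective. It fails with probability $(1-p/M)^{|\mathcal S|}\le e^{-n^2}$.

Given that $b$ is sent and $L=\ell$, every other word is in the code with probability at most $p$. At most $K2^{d(b,\ell)}$ words $b'$ satisfy $d(b',\ell)\le d(b,\ell)$. The union bound gives the claim on average over the code, for each $\pi$. Some code therefore satisfies it on average over $\Pi$. ∎

*Achievability:* The integer $\lceil u_\epsilon(b)\rceil$ takes at most $mn+1$ values. For one such value $k$, the set $\mathcal S=\{b\in\mathcal A:\lceil u_\epsilon(b)\rceil=k\}$ satisfies
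$$|\mathcal S|2^{-k}\ge \frac{Z_\epsilon}{2(mn+1)}.$$
Also, $\Pr[u(b,L)>k\mid b]<\epsilon$ for $b\in\mathcal S$. Apply Lemma 4 with $d=u$ and, by Lemma 1, $K=(n+1)^{2mJ}$. Since $2(mn+1)n^2K\le2^\delta$, we obtain (4).

This decoder is quantizing. Choose the quantizers that are optimal for the winning code word, and minimize the sum in (2), added over the rows, for these fixed quantizers. With ties broken in a fixed order, the same code word wins. ∎

For additive decoding, we use the soft values $\lambda_i(y)=\log[q_i(1|y)/q_i(0|y)]$ of positive distributions $q_i(\cdot|y)$. Lemma 4 then applies with
$$d=-\sum_{i,t}\log q_i(b_{it}|Y_t),\qquad K=1.\tag{10}$$

## Appendix C: Proof of Theorem 2

We need a continuity bound. Let two distributions of a pair $(B,Y)$, with $B$ binary, have total variation distance $\eta$. Then their values of $H(B|Y)$ differ by at most $\eta+h(\eta)$. Indeed, both are mixtures with a common component of weight $1-\eta$. If this component has conditional entropy $H_0$, then conditioning on the mixture index places both values between $(1-\eta)H_0$ and $(1-\eta)H_0+\eta+h(\eta)$. In particular, $\mathsf R(P)$ is continuous.

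The *window type* of a word is the empirical distribution of its $n$ cyclic windows $(\boldsymbol b_{t-\nu},\dots,\boldsymbol b_{t+\nu})$. It is feasible for $b\in\mathcal A$. Write $\bar H(P)$ for the first term of $\mathsf R(P)$ in (5).

**Lemma 5 (Concentration).** *There are numbers $\beta_n\to0$, depending only on $m$, $\nu$, and $\kappa$, such that for every symbol-wise demapper and every word $b$ with window type $P$,*
$$\Pr\Bigl[u(b,L)\ge n\Bigl(\sum_iH(B_{0,i}|Y_0)-\beta_n\Bigr)\Bigm|b\Bigr]\ge1-\beta_n.$$

*Proof:* Split the times into at most $G=\kappa2^{m(2\nu+1)}$ classes, according to the window content and the $\kappa$ sets. Within a class, the soft values of a level are independent and identically distributed.

The Dvoretzky–Kiefer–Wolfowitz inequality [23] states that the empirical distribution function of $N$ such samples deviates somewhere by more than $x$ with probability at most $2e^{-2Nx^2}$. Hence, except with probability $2mG\exp(-2n^{1/5})$, every interval count in every class and level is within $2n^{3/5}$ of its mean.

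On this event, consider any quantizer. The empirical distribution of the bit and the quantized soft value is within total variation distance $GJn^{-2/5}$ of their distribution under $P$ and $W$. This distance tends to zero. The continuity bound and data processing finish the proof. ∎

*Converse:* At most $2^{2\nu m+n\bar H(P)}$ words have window type $P$. Indeed, for such a word the cyclic product $\prod_tP(\boldsymbol b_t|\boldsymbol b_{t-2\nu},\dots,\boldsymbol b_{t-1})$ equals $2^{-n\bar H(P)}$. Without its first $2\nu$ factors, the product sums over all words to at most $2^{2\nu m}$.

There are polynomially many window types. By Lemma 5, for every fixed $\epsilon'<1$,
$$\log Z_{\epsilon'}\le n\mathsf C+o(n),\tag{11}$$
uniformly in the demapper. If $P_e\le\epsilon<\epsilon'$, then (3) gives $M\le2^\delta Z_{\epsilon'}/(1-\epsilon/\epsilon')$. Since $\delta=o(n)$, the converse follows.

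*Achievability:* If $\mathsf C=0$, one word with a constant cheapest label suffices. Otherwise, by continuity, it is enough to treat a strictly positive feasible $P$ with cost below $\Gamma$. Such a $P$ defines an ergodic Markov chain of order $2\nu$.

Let $\mathcal S$ contain the words whose window type is within total variation distance $\beta$ of $P$. For small $\beta$, we have $\mathcal S\subseteq\mathcal A$. The ergodic theorem gives $|\mathcal S|\ge2^{n(\bar H(P)-\beta)}$ for large $n$.

Use (10) with $q_i=(1-\eta)P_{B_{0,i}|Y_0}+\eta/2$. Uniformly on $\mathcal S$, the mean of $d/n$ is at most
$$\sum_iH(B_{0,i}|Y_0)-m\log(1-\eta)+\beta m\log(2/\eta).$$
Its variance is $O(1/n)$, because $d$ splits into $\kappa$ sums of bounded independent terms. Choose $\eta$ and then $\beta$ small. Lemma 4 shows that every rate below $\mathsf R(P)$ is achievable. ∎

## Appendix D: Proof of Theorem 3

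*Moments:* Let $w_{\boldsymbol a}\le1$ be the density of $W(\cdot|\boldsymbol a)$ with respect to the finite measure $\mu=\sum_{\boldsymbol a}W(\cdot|\boldsymbol a)$. Then
$$0\le\xi(\boldsymbol a,y)\le-m\log[P(\boldsymbol a)w_{\boldsymbol a}(y)].$$
Hence $P(\boldsymbol a)w_{\boldsymbol a}\xi^k$ for $k=2,3$, and $\sqrt{P(\boldsymbol a)}\,w_{\boldsymbol a}\xi$, are bounded and continuous in $P$. So $\mathbb E[\xi^3]$ is bounded, and $\mathsf V(P)$ is continuous by dominated convergence.

For $b$ of type $P$, let $\Xi=\sum_t\xi(\boldsymbol b_t,Y_t)$. For fixed $0<\gamma<1$, every $(1-\gamma)$-quantile of $\Xi$ equals
$$n[H(P)-\mathsf R(P)]+\sqrt{n\mathsf V(P)}\,Q^{-1}(\gamma)+o(\sqrt n),\tag{12}$$
uniformly in $P$. This follows from the Berry–Esseen theorem if $\mathsf V(P)\ge n^{-1/4}$, and from Chebyshev's inequality otherwise.

*Converse:* First let the labels be independent with distribution $P$. Write $u_i$ and $\Xi_i$ for the contributions of level $i$ to $u$ and $\Xi$. Given the outputs, the probability of the transmitted row $i$ is $2^{-\Xi_i}$. Lemma 1 therefore gives
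$$\mathbb E[2^{\Xi_i-u_i}]\le(n+1)^{2J}.$$
The labels have type $P$ with probability at least $(n+1)^{-2^m}$. The distribution of $\Xi_i-u_i$ is the same for all words of this type. By Markov's inequality, each such word satisfies
$$u(b,L)\ge\Xi-m(2J+2^m+1)\log(n+1)$$
with probability at least $1-m/n$.

Take $\epsilon<\epsilon'<\gamma<1/2$. For large $n$, it follows that $u_{\epsilon'}(b)$ is bounded below by (12). Summing over the types gives
$$\log Z_{\epsilon'}\le\max_{P\text{ feasible}}\bigl[n\mathsf R(P)-\sqrt{n\mathsf V(P)}\,Q^{-1}(\gamma)\bigr]+o(\sqrt n).$$
As $n\to\infty$, every limit point of the maximizing distributions maximizes $\mathsf R$. By continuity of $\mathsf V(P)$, the right-hand side is at most $n\mathsf C-\sqrt{n\mathsf V}Q^{-1}(\gamma)+o(\sqrt n)$. Apply (3), use $\delta=o(\sqrt n)$, and let $\gamma\downarrow\epsilon$.

*Achievability:* If $\mathsf C=0$, a constant label is a maximizer, so $\mathsf V=0$ and one message suffices. Otherwise, take a maximizer with $\mathsf V(P)=\mathsf V$. Round its probabilities down to multiples of $1/n$, and give the remaining mass to a cheapest label. The resulting type $P_n$ is feasible. It satisfies $\mathsf R(P_n)\ge\mathsf C-O(n^{-1}\log n)$ and $\mathsf V(P_n)\to\mathsf V$.

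Let $\mathcal S$ be its type class. Use (10) with $q_i=(1-1/n)P_{B_i|Y}+1/(2n)$, computed under $P_n$. Then $d\le\Xi+O(1)$. Let $\tau$ be a $(1-\gamma)$-quantile of $\Xi$, with $\gamma<\epsilon$. For $M=\lfloor|\mathcal S|2^{-\tau}/n^3\rfloor$, Lemma 4 gives $P_e\le\gamma+o(1)$. Use (12) and let $\gamma\uparrow\epsilon$. ∎

## Appendix E: Proof of Theorem 4

*Achievability:* Fix $P$, $q$, and $\rho\in[0,1]$. Approximate $P$ by feasible types as in Appendix D, and let $\mathcal S$ be the type class. Apply Lemma 4 with (10) and $\min\{1,x\}\le x^\rho$. The expectation factors over time, so the exponent is at least the expression in (6) minus $\rho R$.

*Duality:* Fix a feasible $P$. For a test channel $\tilde W$, let $\mathsf R(P,\tilde W)$ denote (1) evaluated with $\tilde W$. We claim that for $\rho\ge0$,
$$\inf_{\tilde W}\bigl[D(\tilde W\|W|P)+\rho\,\mathsf R(P,\tilde W)\bigr]\le E_0(\rho).\tag{13}$$
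The case $\rho=0$ is clear. For $\rho>0$, let $\Lambda(q)$ be the sum over $\boldsymbol a$ in (6), and restrict the $q_i$ to values in $[\eta,1-\eta]$. This is a closed, bounded, convex subset of $L^2(\mu)^m$, on which $\Lambda$ is convex and continuous. So $\Lambda$ has a minimizer $q^*$. Define
$$\tilde W(dy|\boldsymbol a)\propto W(dy|\boldsymbol a)\prod_iq_i^*(a_i|y)^{-\rho},\qquad X(q)=\mathbb E_{P\tilde W}\Bigl[-\sum_i\log q_i(B_i|Y)\Bigr].$$
At $q^*$, the directional derivatives of $\Lambda$ and $\rho X$ agree. Since $X$ is convex, $q^*$ also minimizes $X$. Comparison with $q_i=(1-2\eta)\tilde P_{B_i|Y}+\eta$, formed from the posteriors under $P\tilde W$, gives
$$X(q^*)\le H(P)-\mathsf R(P,\tilde W)-m\log(1-2\eta).$$
Also, $D(\tilde W\|W|P)=\rho X(q^*)-\Lambda(q^*)$. Combining these two relations and letting $\eta\to0$ proves (13).

*Converse:* Suppose that $E:=E_{\rm sp}(R')$ is finite, and choose $\beta>0$ with $R'+2\beta<R$. The function
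$$\varphi(x)=\inf\{D(\tilde W\|W|P):\mathsf R(P,\tilde W)\le x\}$$
is non-increasing. It is also convex, because divergence and $\mathsf R(P,\tilde W)$ are convex in $\tilde W$. By (13) and convex duality, its lower semicontinuous envelope at $R'$ is at most $E$. Thus $\varphi(R'+\beta)\le E$.

For each feasible type $P$, we can therefore choose $\tilde W$ with
$$D(\tilde W\|W|P)\le E+\beta,\qquad \mathsf R(P,\tilde W)\le R'+\beta.$$
Let $b$ have type $P$, and consider the event
$$u(b,L)\ge n[H(P)-R'-2\beta].$$
By Lemma 5, its probability under $\tilde W$ is at least $1-\beta_n$ for large $n$. By data processing, its probability $p$ under $W$ satisfies
$$(1-\beta_n)\log(1/p)\le n(E+\beta)+1.$$
Hence $p\ge\epsilon:=2^{-n(E+2\beta)}$ for large $n$, uniformly in $b$ and the demapper. It follows that $Z_\epsilon\le(n+1)^{2^m}2^{n(R'+2\beta)}$. Then (3) gives $P_e\ge\epsilon/2$ for large $n$. Let $\beta\to0$.

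*Equality above the cutoff rate:* For $\rho\ge1$, Jensen's inequality gives $E_0(\rho)\le\rho E_0(1)$. If $R'\ge E_0(1)$, the terms with $\rho\ge1$ in $E_{\rm sp}(R')$ are therefore non-positive, so $E_{\rm sp}(R')=E_{\rm r}(R')$. Since $E_{\rm r}$ is continuous, we can let $R'\uparrow R$.

*The cutoff rate is below capacity:* For $\rho=1$, Jensen's inequality and the information inequality give
$$H(P)-\Lambda(q)\le H(P)+\sum_i\mathbb E[\log q_i(B_i|Y)]\le\mathsf R(P)\le\mathsf C.$$
Suppose that the left-hand side tends to $\mathsf C$ along a sequence of pairs $(P,q)$. Along a subsequence, $P$ converges to a maximizer $P^*$. The gap in the second inequality tends to zero. By Pinsker's inequality, along a further subsequence the $q_i$ converge almost surely under $P^*W$ to its posteriors.

Fatou's lemma now gives
$$\sum_{\boldsymbol a}P^*(\boldsymbol a)\log\mathbb E[2^{\xi}\mid\boldsymbol B=\boldsymbol a]\le H(P^*)-\mathsf C=\mathbb E[\xi].$$
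This forces equality in Jensen's inequality, so $\xi$ is constant given $\boldsymbol B$, and $\mathsf V=0$. Hence $\mathsf V>0$ implies $E_0(1)<\mathsf C$. ∎
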